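# Continuous Transitive Extensions of Variable Domination Structures in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which comparisons follow from prescribed ones when the scalarizing functional of Köbis, Le, Tammer and Yao is required to be monotone and continuous. We work in a separable normed space, with domination structures whose values are proper closed convex cones containing a fixed solid cone. For any consistent family of prescribed comparisons of points, we compute the intersection of all continuous transitive structures that respect it. This hull can be strictly larger than the transitive hull, because continuity forces comparisons that support one another in a circle. Among structures with closed graph, we characterize the limits of continuous transitive ones. We also prove a Tietze-type extension theorem for compact subsets of $\mathbb R^n$ when the given cones lie in a common pointed closed convex cone. Finally, the results are applied to outliers in uncertain optimization.

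*Mathematics Subject Classification.* 90C29, 54C20, 54C60, 91B08.

*Key words and phrases.* Set optimization, variable domination structures, scalarization, transitivity, continuous extension.

## 1. Introduction

In set optimization, decisions are compared through their sets of outcomes. If the acceptable trade-offs depend on the outcome, the ordering cone is replaced by a cone-valued map $\mathcal K$. Such domination structures go back to Yu [12], and a systematic account is given in [3].

Eichfelder and Pilecka [4] studied the set relations induced by these maps. Köbis, Le, Tammer and Yao [7] introduced a scalarizing functional $\varphi_{k^0}$ for the lower set less relation and used it to characterize minimal solutions and well-posedness. These characterizations assume the transitivity condition

$$d\in\mathcal K(y)\quad\Longrightarrow\quad \mathcal K(y+d)\subseteq\mathcal K(y).\tag{T}$$

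In [7, Section 6], the same authors propose to absorb an outlier of an uncertain problem by enlarging a constant cone at a single point. This modification violates (T), and it makes $\varphi_{k^0}$ neither monotone nor continuous. The planner must therefore change the structure elsewhere too. We ask: *which further comparisons must be accepted in order to restore both properties?*

The purpose of this paper is to answer this question in separable normed spaces, for proper closed convex cones containing a fixed solid cone. Suppose that directions $d_j$ are prescribed at points $x_j$. Transitivity forces $d_j$ into $\mathcal K(y)$ once $y$ dominates $x_j$. Together with continuity it forces more: finitely many $d_j$ must belong to $\mathcal K(y)$ as soon as $y$ *would* dominate all the corresponding $x_j$ if these directions were admitted. Our main result, Theorem 3.6, shows that, up to a closure operation, nothing else is forced. No regularity of the prescribed data is assumed.

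The closest earlier results known to us are Nachbin's extension theorems for continuous increasing functions [8] and the rationalization theorems of Afriat [1], Nishimura, Ok and Quah [9], and Caradonna and Chambers [2]. In Nachbin's setting the order is given in advance, whereas here the extension must be monotone for the order that it generates itself. The rationalization theorems produce preferences whose upper sets need not be cones. In Afriat's setting, moreover, continuity puts no additional restriction on finite data, while here it does. To our knowledge, the question above has not been considered before.

Section 2 relates continuity and (T) to the functional $\varphi_{k^0}$. Section 3 contains the main theorem and shows that separability cannot be omitted. In Section 4 we characterize the closed-graph limits of continuous transitive structures. Circles of length two suffice for this in the plane, while no fixed length suffices in higher dimensions. Section 5 treats extension from compact sets, and Section 6 returns to uncertain optimization.

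## 2. Preliminaries

Let $Y$ be a real normed space, $K_0\neq Y$ a closed convex cone, and $k^0\in\operatorname{int}K_0$. We denote by $\mathfrak C$ the family of closed convex cones $C$ with $K_0\subseteq C\neq Y$. For $C\in\mathfrak C$ put

$$p_C(u):=\inf\{t\in\mathbb R\mid u+tk^0\in C\}.$$

This is the Gerstewitz functional evaluated at $-u$. It is finite, continuous and sublinear, and

$$C=\{p_C\le0\},\qquad \operatorname{int}C=\{p_C<0\},\qquad p_C(u+tk^0)=p_C(u)-t;$$

see [6, Section 2.3]. Fix $L>0$ with $p_{K_0}\le L\|\cdot\|$. Since $p_C\le p_{K_0}$, every $p_C$ is $L$-Lipschitz.

Conversely, a real sublinear function $p\le p_{K_0}$ satisfies $p(\pm k^0)=\mp1$, and hence $p=p_C$ for $C=\{p\le0\}$. Thus $C\mapsto p_C$ is an order-reversing bijection from $\mathfrak C$ onto the set of these functions. Intersections correspond to pointwise suprema.

We give $\mathfrak C$ the topology of pointwise convergence of the functions $p_C$. It is compact by Tychonoff's theorem, and $(C,u)\mapsto p_C(u)$ is jointly continuous. A decreasing net converges to its intersection. An increasing net converges to the closure of its union, which therefore belongs to $\mathfrak C$.

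If $Y$ is separable, we fix a dense sequence $(u_i)_{i\ge1}$ in the unit ball and set

$$\rho(C,C'):=\sup_i2^{-i}|p_C(u_i)-p_{C'}(u_i)|,\qquad \mu(C):=-\sum_i2^{-i}p_C(u_i).$$

Then $\rho\le L$ is a metric for this topology, $\mu$ is continuous, $|\mu|\le L$, and

$$C\subseteq C'\quad\Longrightarrow\quad\rho(C,C')\le\mu(C')-\mu(C).\tag{2.1}$$

**Definition 2.1.** A *structure* is a map $\mathcal K:Y\to\mathfrak C$. It is *transitive* if it satisfies (T), and *regular* if it is transitive and continuous.

Thus structures are the maps of [7, Assumption (A)], with a common subcone $K_0$ fixed. Inclusions and intersections of structures are understood pointwise. Arbitrary intersections preserve transitivity, and finite intersections preserve regularity.

**Definition 2.2** ([4, 7]). For nonempty $A,B\subseteq Y$, let

$$A\preceq_l^{\mathcal K}B\iff B\subseteq\bigcup_{a\in A}(a+\mathcal K(a)),\qquad
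\varphi^{\mathcal K}_{k^0}(A,B):=\inf\{t\ge0\mid A\preceq_l^{\mathcal K}tk^0+B\}.$$

Directly from the definitions,

$$\varphi^{\mathcal K}_{k^0}(A,B)=\max\Big\{0,\ \sup_{b\in B}\inf_{a\in A}p_{\mathcal K(a)}(b-a)\Big\}.\tag{2.2}$$

The following elementary observation explains our interest in regular structures.

**Proposition 2.3.** *Let $\mathcal K$ be a structure.*

(a) *$\varphi^{\mathcal K}_{k^0}(\cdot,B)$ is $\preceq_l^{\mathcal K}$-monotone for every $B$ if and only if $\mathcal K$ is transitive.*

(b) *$\varphi^{\mathcal K}_{k^0}$ is continuous on pairs of nonempty compact sets, with the Hausdorff metric, if and only if $\mathcal K$ is continuous.*

*Proof.* (a) Sufficiency is [7, Theorem 3.8(a)]. Conversely, let $d\in\mathcal K(y)$, $e\in\mathcal K(y+d)$ and $t>0$. Monotonicity for $B=\{y+d+te\}$ gives $\varphi^{\mathcal K}_{k^0}(\{y\},B)=0$, so $d+te\in\mathcal K(y)$. Dividing by $t$ and letting $t\to\infty$ yields $e\in\mathcal K(y)$.

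(b) If $\mathcal K$ is continuous, then (2.2) is a max-min of a continuous function over compact sets, and so it depends continuously on these sets. For the converse, take $t=L\|u\|$ in

$$p_{\mathcal K(y)}(u)=\varphi^{\mathcal K}_{k^0}(\{y\},\{y+u-tk^0\})-t.\qquad\square$$

## 3. Hulls of prescribed comparisons

### 3.1. Requirements and self-supporting families

A *requirement* is a pair $(x,d)\in Y\times Y$, and $x$ is its *base point*. A structure $\mathcal K$ *meets* a set $R$ of requirements if $d\in\mathcal K(x)$ for all $(x,d)\in R$. For $J\subseteq R$, let $C_J$ be the smallest closed convex cone containing $K_0$ and all $d$ with $(x,d)\in J$.

**Proposition 3.1.** *A transitive structure meeting $R$ exists if and only if $C_R\ne Y$. In this case there is a least one, denoted by $\mathcal T_R$. Its value at $y$ is the smallest $C\in\mathfrak C$ such that*

$$(x,d)\in R,\quad x-y\in C\quad\Longrightarrow\quad d\in C.\tag{3.1}$$

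*Proof.* Let $\mathcal K$ be transitive and meet $R$, and let $J\subseteq R$ be finite. For large $t$, all base points of $J$ lie in $-tk^0+K_0$, so $C_J\subseteq\mathcal K(-tk^0)$. Hence the cones $C_J$ form an increasing net in $\mathfrak C$, and $C_R\in\mathfrak C$. Conversely, if $C_R\neq Y$, the constant structure $C_R$ is regular and meets $R$.

Property (3.1) holds for $C_R$ and is preserved by intersections, so the smallest cone $\mathcal T_R(y)$ exists. Taking $y=x$ shows that $\mathcal T_R$ meets $R$. If $e\in C$ and $C$ satisfies (3.1) at $y$, it also does so at $y+e$. Thus $\mathcal T_R$ is transitive. Finally, $\mathcal K(y)$ satisfies (3.1) whenever $\mathcal K$ is transitive and meets $R$. □

We call $R$ *consistent* if $C_R\neq Y$, and we assume this in the rest of the section.

**Definition 3.2.** A family $J\subseteq R$ is *self-supporting at $y$* if $x-y\in C_J$ for all $(x,d)\in J$. We put

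$$\Gamma(y):=\operatorname{cl}\bigcup\{C_J\mid J\subseteq R\text{ finite and self-supporting at }y\},\qquad
\mathcal H_R(y):=\bigcap_{\varepsilon>0}\Gamma(y-\varepsilon k^0).$$

The empty family is self-supporting, and so is the union of two self-supporting families. Therefore $\Gamma(y)\in\mathfrak C$. For $k\in K_0$, a family that is self-supporting at $y+k$ is self-supporting at $y$. Hence $\Gamma(y+k)\subseteq\Gamma(y)$, and $\Gamma(y-\varepsilon k^0)\to\mathcal H_R(y)$ as $\varepsilon\downarrow0$.

**Lemma 3.3.** *Let $\mathcal K$ be regular and meet $J$. Suppose that $J$ is self-supporting at $y$ and that its base points lie in a compact set. Then $C_J\subseteq\mathcal K(y)$.*

*Proof.* We may assume $J\ne\emptyset$. Let $N$ be the closure of the set of base points, so that $N-y\subseteq C_J$. Put $y_t:=y-tk^0$ and

$$g(t):=\max_{x\in N}p_{\mathcal K(y_t)}(x-y_t)=\max_{x\in N}p_{\mathcal K(y_t)}(x-y)-t.$$

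The function $g$ is continuous, and it is negative for large $t$. If $g(t)\le0$, then (T) gives $C_J\subseteq\mathcal K(y_t)$, which in turn gives $g(t)\le-t$. Thus $g$ has no zero in $(0,\infty)$. It follows that $g(0)\le0$, and so $C_J\subseteq\mathcal K(y)$. □

### 3.2. The regular hull

We now show that Lemma 3.3 describes the only obstruction. The first step is to pass continuously from $\Gamma(y)$ to a larger cone, admitting each required direction no later than its base point enters the interior.

**Lemma 3.4.** *Let $Y$ be separable, let $\mathcal K$ be regular and meet $R$, and let $y\in Y$. There is a continuous increasing path $\gamma:[0,1]\to\mathfrak C$ with $\gamma(0)=\Gamma(y)$ and $\gamma(1)=\mathcal K(y)$ such that, for every $s$,*

$$(x,d)\in R,\quad x-y\in\operatorname{int}\gamma(s)\quad\Longrightarrow\quad d\in\gamma(s).\tag{3.2}$$

*Proof.* Let $R':=\{(x,d)\in R\mid x-y\in\mathcal K(y)\}$. By (T), we have $C_{R'}\subseteq\mathcal K(y)$. By Lemma 3.3, every finite family that is self-supporting at $y$ is contained in $R'$.

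Fix a finite $J\subseteq R'$ and put $J_0:=J$. As long as $J_i$ is not self-supporting at $y$, form $J_{i+1}$ by deleting one pair $(x,d)$ with $x-y\notin C_{J_i}$. By induction, no member of a self-supporting subfamily of $J$ is ever deleted. The procedure therefore stops at the largest self-supporting subfamily $J^*=J_r$.

Join consecutive members $C\subseteq C'$ of the chain

$$C_{J_r}\subseteq\dots\subseteq C_{J_0}\subseteq\mathcal K(y)$$

by the cones with functionals $(1-\lambda)p_C+\lambda p_{C'}$, $0\le\lambda\le1$. This gives a continuous increasing path. Every cone $C$ on it satisfies

$$(x,d)\in J,\quad x-y\in C\quad\Longrightarrow\quad d\in C.\tag{3.3}$$

This is clear if $(x,d)\in J^*$. Otherwise the pair was deleted from some $J_i$, and $x-y\in C\setminus C_{J_i}$. Since $C$ and $C_{J_i}$ are comparable, we get $C\supseteq C_{J_i}\ni d$.

By (2.1), $\mu$ maps the image of the path homeomorphically onto a compact interval, possibly a point. We may thus parametrize the image by an increasing map $\gamma_J:[0,1]\to\mathfrak C$ for which $\mu\circ\gamma_J$ is affine. Again by (2.1), $\gamma_J$ is $2L$-Lipschitz.

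Direct the finite sets $J\subseteq R'$ by inclusion. By the Arzelà–Ascoli theorem, a subnet of $(\gamma_J)$ converges uniformly to a continuous increasing path $\gamma$. We have $\gamma(1)=\mathcal K(y)$ and $\gamma(0)=\lim C_{J^*}=\Gamma(y)$.

Suppose that $(x,d)\in R$ and $p_{\gamma(s)}(x-y)<0$. Then $(x,d)\in R'$. Eventually along the subnet, $(x,d)\in J$ and $p_{\gamma_J(s)}(x-y)<0$. Now (3.3) gives $p_{\gamma_J(s)}(d)\le0$, and (3.2) follows in the limit. □

The second step uses this path to shrink a regular structure, with control of the change on the whole space.

**Lemma 3.5.** *Under the assumptions of Lemma 3.4, let $\varepsilon>0$. There is a regular structure $\mathcal K'\subseteq\mathcal K$ meeting $R$ such that*

(a) *$\mathcal K'(w)\subseteq\Gamma(y)$ for all $w\in y+2\varepsilon k^0+K_0$;*

(b) *$\rho(\mathcal K'(w),\mathcal K(w))\le\rho(\Gamma(y),\mathcal K(y))$ for all $w\in Y$.*

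*Proof.* With $\gamma$ from Lemma 3.4, define

$$h(s,w):=p_{\gamma(s)}(w-y)+(2-s)\varepsilon.$$

Let $\sigma(w)$ be the least $s\in[0,1]$ with $h(s,w)\le0$, and let $\sigma(w):=1$ if there is none. For $s\le s'$,

$$h(s',w')\le h(s,w)+L\|w'-w\|-\varepsilon(s'-s).$$

Hence $\sigma$ is $(L/\varepsilon)$-Lipschitz. Put $V:=y+\mathcal K(y)$ and

$$\mathcal K'(w):=\begin{cases}\mathcal K(w)\cap\gamma(\sigma(w))&\text{if }w\in V,\\ \mathcal K(w)&\text{otherwise.}\end{cases}$$

By (T), $\mathcal K(w)\subseteq\mathcal K(y)=\gamma(1)$ on $V$. Together with the definition of $\sigma$, this gives

$$\sigma(w)=1\quad\Longrightarrow\quad\mathcal K'(w)=\mathcal K(w),\tag{3.4}$$

$$\sigma(w)<1\quad\Longrightarrow\quad p_{\mathcal K(y)}(w-y)\le p_{\gamma(\sigma(w))}(w-y)\le-\varepsilon.\tag{3.5}$$

*Continuity.* On $\operatorname{int}V$, the map $\mathcal K'$ is an intersection of two continuous maps. On the open set $\{w\mid p_{\mathcal K(y)}(w-y)>-\varepsilon\}$ it equals $\mathcal K$. These two sets cover $Y$.

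*Requirements.* Let $(x,d)\in R$. If $\sigma(x)=1$, use (3.4). Otherwise (3.5) and (3.2) give $d\in\gamma(\sigma(x))$. In both cases $d\in\mathcal K'(x)$.

*Transitivity.* Let $d\in\mathcal K'(w)$. Then $\mathcal K'(w+d)\subseteq\mathcal K(w+d)\subseteq\mathcal K(w)$, which suffices if $\sigma(w)=1$. If $\sigma(w)<1$, then $w\in V$ and $d\in\gamma(\sigma(w))$. Sublinearity gives $h(\sigma(w),w+d)\le0$, so $\sigma(w+d)\le\sigma(w)<1$. Thus $w+d\in V$, and also $\mathcal K'(w+d)\subseteq\gamma(\sigma(w))$. Hence $\mathcal K'(w+d)\subseteq\mathcal K'(w)$.

For $w$ as in (a) we have $h(0,w)\le0$, so $\sigma(w)=0$. This proves (a). For $w\in V$ we have $p_{\gamma(\sigma(w))}\le p_{\Gamma(y)}$ and $p_{\mathcal K(w)}\ge p_{\mathcal K(y)}$. Since also $p_{\Gamma(y)}\ge p_{\mathcal K(y)}$, it follows that

$$0\le p_{\mathcal K'(w)}-p_{\mathcal K(w)}\le p_{\Gamma(y)}-p_{\mathcal K(y)}.$$

Outside $V$ nothing has changed, so (b) holds. □

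We can now prove the main result. The proof of (c) follows the successive approximation scheme of the classical Tietze theorem.

**Theorem 3.6.** *Let $Y$ be separable and let $R\subseteq Y\times Y$ be consistent. The following assertions hold.*

(a) *Every regular structure meeting $R$ contains $\mathcal H_R$.*

(b) *$\mathcal H_R$ is the intersection of a decreasing sequence of regular structures meeting $R$. In particular, it is the intersection of all regular structures meeting $R$.*

(c) *Let $M\subseteq Y$ be compact and let $\mathcal H_R|_M$ be continuous, as is the case when $M$ is finite. Then some regular structure meeting $R$ coincides with $\mathcal H_R$ on $M$.*

*Proof.* (a) Lemma 3.3 gives $\Gamma(y-\varepsilon k^0)\subseteq\mathcal K(y-\varepsilon k^0)$ for every such structure $\mathcal K$. Let $\varepsilon\downarrow0$.

(b) Apply Lemma 3.5 to the constant structure $C_R$, at every point $y'$ of a countable dense set and for every rational $\varepsilon>0$. Enumerate the resulting structures, and let $\mathcal K_n$ be the intersection of the first $n$.

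Let $y\in Y$ and $\eta>0$. The open set $(y-\eta k^0+\operatorname{int}K_0)\cap(y-\operatorname{int}K_0)$ contains $y-\frac\eta2k^0$, and hence one of the points $y'$. For small rational $\varepsilon$ we have $y\in y'+2\varepsilon k^0+K_0$. Therefore

$$\bigcap_n\mathcal K_n(y)\subseteq\Gamma(y')\subseteq\Gamma(y-\eta k^0).$$

Since $\eta$ is arbitrary, this and (a) prove (b).

(c) Put $\delta_n:=2^{1-n}L$. We construct a new decreasing sequence of regular structures $\mathcal K_n$ meeting $R$ such that

$$\rho(\mathcal K_n,\mathcal H_R)<\delta_n\ \text{ on }M,\qquad \rho(\mathcal K_{n+1},\mathcal K_n)\le\delta_n\ \text{ on }Y.\tag{3.6}$$

Start with $\mathcal K_0\equiv C_R$, and suppose that $\mathcal K_n$ is given. For $y\in M$, put $y':=y-2\varepsilon k^0$. As $\varepsilon\downarrow0$, we have $\Gamma(y')\to\mathcal H_R(y)$ and $\mathcal K_n(y')\to\mathcal K_n(y)$. We can therefore choose $\varepsilon$ with

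$$\rho(\Gamma(y'),\mathcal K_n(y'))<\delta_n,\qquad\rho(\Gamma(y'),\mathcal H_R(y))<\delta_{n+1}.$$

Lemma 3.5, applied at $y'$, yields a regular $\mathcal K^y\subseteq\mathcal K_n$ that meets $R$ and is within $\delta_n$ of $\mathcal K_n$ everywhere. Moreover, $\mathcal H_R(y)\subseteq\mathcal K^y(y)\subseteq\Gamma(y')$. By continuity, $\rho(\mathcal K^y,\mathcal H_R)<\delta_{n+1}$ on a neighborhood of $y$ in $M$.

Cover $M$ by finitely many such neighborhoods, and let $\mathcal K_{n+1}$ be the intersection of the corresponding structures $\mathcal K^y$. The first estimate in (3.6) holds for $n+1$ because $\mathcal H_R\subseteq\mathcal K_{n+1}\subseteq\mathcal K^y$. The second holds because intersections correspond to maxima of the functionals and $\rho$ is a supremum metric.

By (3.6), the sequence converges uniformly to its intersection. This intersection is regular, meets $R$, and equals $\mathcal H_R$ on $M$. □

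**Remark 3.7.** Let $R$ be finite. Among its finitely many subfamilies, one that is self-supporting at $y-\varepsilon k^0$ for arbitrarily small $\varepsilon$ is self-supporting at $y$. Hence $\mathcal H_R=\Gamma$. Consider the monotone map

$$J\longmapsto\{(x,d)\in R\mid x-y\in C_J\}.$$

Then $\mathcal T_R(y)=C_J$ for its *least* fixed point $J$, while $\mathcal H_R(y)=C_J$ for its *greatest* fixed point; compare Tarski [11]. The deletion procedure in Lemma 3.4 is the usual downward iteration to a greatest fixed point.

**Example 3.8.** Separability cannot be omitted from Theorem 3.6(b) and (c). Let $Y=\ell^\infty([0,\omega_1])$, where $\omega_1$ is the first uncountable ordinal. Let $K_0$ be the cone of nonnegative functions and $k^0\equiv1$. For $\alpha<\omega_1$, let $d_\alpha$ equal $-1$ on $[0,\alpha]$ and $1$ elsewhere. The set

$$R:=\{(d_{\alpha+1},d_\alpha)\mid\alpha<\omega_1\}$$

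is consistent, since all elements of $C_R$ are nonnegative at $\omega_1$.

If a finite nonempty $J\subseteq R$ has largest index $\alpha$, then all elements of $C_J$ are nonnegative at $\alpha+1$. Thus $J$ is not self-supporting at $-\varepsilon k^0$ for $\varepsilon<1$. It follows that $\mathcal H_R(0)=K_0$.

Now let $\mathcal K$ be regular and meet $R$. Since $d_{\alpha+1}+k^0\in K_0$, the number

$$t_\alpha:=\min\{t\ge0\mid d_\alpha\in\mathcal K(-tk^0)\}$$

exists. For $\alpha<\beta$ we have $d_\alpha\ge d_{\alpha+1}\ge d_\beta$, so $t_\alpha\le t_\beta$. If $t_\beta>0$, then $d_{\alpha+1}+t_\beta k^0\in\operatorname{int}\mathcal K(-t_\beta k^0)$. By continuity, this remains true with a slightly smaller number in place of $t_\beta$, and (T) gives $t_\alpha<t_\beta$.

There is no strictly increasing real sequence of length $\omega_1$. Hence all $t_\alpha$ vanish, and every such $\mathcal K$ satisfies $d_0\in\mathcal K(0)\setminus K_0$.

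## 4. Characterizations of limits of regular structures

For $m\ge1$, we say that a structure $\mathcal K$ satisfies $(\mathrm T_m)$ if, for all $y,x_1,\dots,x_m\in Y$,

$$\{x_1,\dots,x_m\}\subseteq y+\mathcal K(y)+\sum_{i=1}^m\mathcal K(x_i)\quad\Longrightarrow\quad\mathcal K(x_j)\subseteq\mathcal K(y)\ \text{ for all }j.$$

Clearly $(\mathrm T_{m+1})$ implies $(\mathrm T_m)$, and $(\mathrm T_1)$ implies (T).

**Theorem 4.1.** *Let $Y$ be separable and let $\mathcal K$ be a structure whose graph is closed in $Y\times Y$. The following statements are equivalent:*

(a) *$\mathcal K$ is the pointwise limit of a sequence of regular structures.*

(b) *$\mathcal K$ satisfies $(\mathrm T_m)$ for every $m$.*

(c) *$\mathcal K$ is the intersection of a decreasing sequence of regular structures.*

*Proof.* [(a) ⇒ (b)]: Let $\mathcal K_n\to\mathcal K$ with $\mathcal K_n$ regular. Put $x_0:=y$, and suppose that

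$$x_j-y=\sum_{i=0}^md_{ij},\qquad d_{ij}\in\mathcal K(x_i),\qquad j=1,\dots,m.$$

Fix an index $l$, a vector $d\in\mathcal K(x_l)$ and $\varepsilon>0$. Let $J$ consist of the pairs $(x_i,d_{ij}+\varepsilon k^0)$ and $(x_l,d+\varepsilon k^0)$. For large $n$, the structure $\mathcal K_n$ meets $J$. Moreover, $J$ is self-supporting at $y_\varepsilon:=y-(m+1)\varepsilon k^0$. Lemma 3.3 gives $d+\varepsilon k^0\in\mathcal K_n(y_\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$, we obtain $d\in\mathcal K(y)$.

[(b) ⇒ (c)]: Let $R$ be the graph of $\mathcal K$. It is consistent by Proposition 3.1. By Theorem 3.6(b), we have $\mathcal K\subseteq\mathcal H_R$, and it suffices to prove the reverse inclusion.

Let $J$ be finite and self-supporting at $y$, with base points $x_1,\dots,x_m$. Put $E:=K_0+\sum_i\mathcal K(x_i)$. Then $C_J\subseteq\operatorname{cl}E$, and $\operatorname{cl}E+\varepsilon k^0\subseteq E$ for $\varepsilon>0$. Condition $(\mathrm T_m)$ at $y-\varepsilon k^0$ now gives $C_J\subseteq\mathcal K(y-\varepsilon k^0)$. Closedness of the graph yields first $\Gamma\subseteq\mathcal K$ and then $\mathcal H_R\subseteq\mathcal K$.

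[(c) ⇒ (a)]: A decreasing sequence converges to its intersection. □

How many of these conditions are needed depends on the dimension. A similar distinction between two and three commodities is known for the axioms of revealed preference; see Rose [10] and Gale [5].

**Theorem 4.2.** *Let $Y=\mathbb R^n$.*

(a) *If $n=2$, then $(\mathrm T_2)$ implies $(\mathrm T_m)$ for every $m$.*

(b) *Let $n\ge3$ and $m\ge2$, or let $n=m=2$. For a suitable $K_0$, there is a structure with closed graph that satisfies $(\mathrm T_{m-1})$ but not $(\mathrm T_m)$.*

*Proof.* (a) Fix $e\notin\mathbb Rk^0$. For $\lambda\ge0$ we have $p_C(\pm\lambda e+tk^0)=\lambda p_C(\pm e)-t$. Given points as in the premise of $(\mathrm T_m)$, choose indices $a$ and $b$ that minimize $p_{\mathcal K(x_j)}(e)$ and $p_{\mathcal K(x_j)}(-e)$, respectively. Every $\mathcal K(x_j)$ is then contained in $\mathcal K(x_a)\cup\mathcal K(x_b)$. Apply $(\mathrm T_2)$ to $y,x_a,x_b$.

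(b) Write $Y=\mathbb R^{n-1}\times\mathbb R$, with the Euclidean norm $|\cdot|$ on the first factor, and put

$$U:=\{(\xi,t)\mid|\xi|\le t\},\qquad K_0:=\{(\xi,t)\mid2|\xi|\le t\},\qquad k^0:=(0,1).$$

Choose distinct vectors $e_j=(\xi_j,1)$ with $|\xi_j|=1$, indexed modulo $m$. The cones

$$C_j:=K_0+\mathbb R_+e_j,\qquad E_j:=K_0+\sum_{i\ne j+1}\mathbb R_+e_i$$

are closed, since they are finite sums of closed subcones of the pointed cone $U$. Each $e_j$ spans an extreme ray of $U$, so $e_{j+1}\notin E_j\supseteq C_j$. For $\eta>0$, set $q_j:=e_{j+1}+2\eta k^0$ and

$$Q_j:=(\operatorname{int}U)\cap(q_j-C_j),\qquad W:=\bigcup_{i\ne j}\big(U\cap(q_i-U)\cap(q_j-U)\big).$$

By extremality, as $\eta\downarrow0$, the compact sets $U\cap(q_j-C_j)$ decrease to $\{e_{j+1}\}$, and the compact set $W$ decreases to $\{0\}$. Fix $\eta$ so small that $W,Q_1,\dots,Q_m$ are pairwise disjoint and

$$(Q_j-W)\cap E_j=\emptyset\quad\text{for all }j.\tag{4.1}$$

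Define $\mathcal K:=U$ outside $\operatorname{int}U$, $\mathcal K:=C_j$ on $Q_j$, and $\mathcal K:=K_0$ elsewhere. Its graph is the union of the closed sets $Y\times K_0$, $(Y\setminus\operatorname{int}U)\times U$ and $(q_j-C_j)\times C_j$.

Take $y:=\eta k^0\in W\cap\operatorname{int}U$ and $x_j:=y+e_{j+1}\in Q_j$. Then $x_j-y\in\mathcal K(x_{j+1})$, but $\mathcal K(x_j)\not\subseteq K_0=\mathcal K(y)$. So $(\mathrm T_m)$ fails.

Now let $y,x_1,\dots,x_{m-1}$ satisfy the premise of $(\mathrm T_{m-1})$, and put $E:=\mathcal K(y)+\sum_i\mathcal K(x_i)$. We show that $\mathcal K(y)=E$. This is clear if $y\notin\operatorname{int}U$. Otherwise all the points lie in $\operatorname{int}U$. Let $I$ be the set of indices $j$ for which $Q_j$ contains one of them, so that $E=K_0+\sum_{j\in I}\mathbb R_+e_j$.

- If $I=\emptyset$, then $E=K_0=\mathcal K(y)$.
- If $I=\{j\}$, then $E=C_j$ and $y\in Q_j-C_j$. Hence $y\in Q_j$ and $\mathcal K(y)=E$.
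- If $|I|\ge2$, then $y\in W$. Thus $y$ lies in no $Q_j$, and $|I|\le m-1$. Choose $j\in I$ with $j+1\notin I$. Then $E\subseteq E_j$, and some $x_i-y$ belongs to $(Q_j-W)\cap E_j$. This contradicts (4.1). □

## 5. Extension of domination structures from compact sets

The cones of a problem are often specified only on its set of attainable outcomes, whereas [7] imposes (T) on the whole space. The next theorem decides when such data extend to a regular structure. For $\mathcal D:M\to\mathfrak C$ and $\emptyset\ne N\subseteq M$, let $\mathcal D\langle N\rangle$ be the smallest closed convex cone containing all $\mathcal D(x)$ with $x\in N$.

**Theorem 5.1.** *Let $M\subseteq Y=\mathbb R^n$ be compact. Let $\mathcal D:M\to\mathfrak C$ be continuous, with all values contained in one pointed closed convex cone. Then $\mathcal D$ extends to a regular structure on $\mathbb R^n$ if and only if, for every $y\in M$ and every nonempty closed $N\subseteq M$,*

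$$N\subseteq y+\mathcal D\langle N\rangle\quad\Longrightarrow\quad\mathcal D\langle N\rangle\subseteq\mathcal D(y).\tag{5.1}$$

*Proof.* Necessity follows from Lemma 3.3, applied to the graph of $\mathcal D|_N$.

For sufficiency, let $R$ be the graph of $\mathcal D$, which is consistent. By Theorem 3.6(b), we have $\mathcal D\subseteq\mathcal H_R$ on $M$. By Theorem 3.6(c), it suffices to prove the reverse inclusion.

Fix $y\in M$. For $l\in\mathbb N$, let $N_l$ be the closure of the set of base points of all finite families that are self-supporting at $y-k^0/l$. These compact sets decrease and contain $y$. Also,

$$N_l-y+k^0/l\subseteq\Gamma(y-k^0/l)\subseteq\mathcal D\langle N_l\rangle.$$

For $N:=\bigcap_lN_l$, the first inclusion gives $N-y\subseteq\mathcal H_R(y)$ in the limit.

Let $u\in\mathcal H_R(y)$. By the second inclusion and Carathéodory's theorem, there are $x_{il}\in N_l$ and $d_{il}\in\mathcal D(x_{il})$, $i=1,\dots,n$, with

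$$\Big\|u-\sum_{i=1}^nd_{il}\Big\|\le\frac1l.$$

The vectors $d_{il}$ are bounded, since they lie in a pointed closed convex cone and their sums are bounded. Along a subsequence, $x_{il}\to x_i\in N$ and $d_{il}\to d_i\in\mathcal D(x_i)$. Hence $u\in\mathcal D\langle N\rangle$.

We have shown that $N-y\subseteq\mathcal H_R(y)\subseteq\mathcal D\langle N\rangle$. Now (5.1) yields $\mathcal H_R(y)\subseteq\mathcal D(y)$. □

## 6. Application to uncertain optimization

Let $Y$ be separable, $S$ a set of decisions, $\mathcal U$ a nonempty set of scenarios, and $f:S\times\mathcal U\to Y$. The outcome set of a decision $v$ is $f_{\mathcal U}(v):=\{f(v,\xi)\mid\xi\in\mathcal U\}$. Following [7, Definition 6.1], a decision is *optimistic* if its outcome set is $\preceq_l^{\mathcal K}$-minimal among all outcome sets. It is *strictly optimistic* if no different outcome set precedes its own.

Absorbing an outlier $b$ at a point $a$, as in [7, Section 6], is the requirement $(a,b-a)$. We first identify the comparisons of sets that such requirements force.

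**Corollary 6.1.** *Let $R$ be consistent, let $A$ be nonempty and compact, and let $B$ be nonempty. Then*

$$\varphi^{\mathcal H_R}_{k^0}(A,B)=\sup\{\varphi^{\mathcal K}_{k^0}(A,B)\mid\mathcal K\text{ is regular and meets }R\}.$$

*Moreover, $A\preceq_l^{\mathcal K}B$ holds for all these structures if and only if $A\preceq_l^{\mathcal H_R}B$.*

*Proof.* Theorem 3.6(a) gives the inequality "$\ge$" and the "if" part. Let $t$ exceed the supremum, and take $(\mathcal K_n)$ from Theorem 3.6(b). For each $b\in B$, the sets

$$\{a\in A\mid b+tk^0-a\in\mathcal K_n(a)\}$$

are nonempty, compact and decreasing. They have a common point, so $A\preceq_l^{\mathcal H_R}tk^0+B$. This proves "$\le$". The same argument with $t=0$ proves the "only if" part. □

**Corollary 6.2.** *Let $R$ be a consistent set of $m$ requirements.*

(a) *For each $y$, a subfamily $J\subseteq R$ with $\mathcal H_R(y)=C_J$ can be found by at most $m(m+1)/2$ cone membership tests. If $Y=\mathbb R^n$ and $K_0$ is polyhedral, each test is a linear feasibility problem.*

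(b) *Let $S$ and $\mathcal U$ be finite. A decision $\bar v$ is strictly optimistic for some regular structure meeting $R$ if and only if*

$$\varphi^{\mathcal H_R}_{k^0}(f_{\mathcal U}(v),f_{\mathcal U}(\bar v))>0\quad\text{whenever }f_{\mathcal U}(v)\ne f_{\mathcal U}(\bar v).$$

*A single regular structure meeting $R$ serves for all such decisions.*

*Proof.* (a) By Remark 3.7, it suffices to apply the deletion procedure of Lemma 3.4 to $R$. A stage with $i$ remaining pairs needs at most $i$ tests.

(b) By (2.2) and finiteness, the displayed condition says that $\bar v$ is strictly optimistic for $\mathcal H_R$. It is necessary by Theorem 3.6(a). The remaining assertions follow from Theorem 3.6(c) with $M=f(S\times\mathcal U)$. □

**Example 6.3.** Let $Y=\mathbb R^2$, $K_0=\mathbb R^2_+$ and $k^0=(1,1)$. For a single consistent requirement $R=\{(a,d)\}$, the transitive hull equals $C_R$ on $a-K_0$, whereas $\mathcal H_R$ equals $C_R$ on $a-C_R$. Each equals $K_0$ elsewhere.

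Two requirements can force a comparison that neither forces alone. Consider three decisions with outcome sets $\{0\}$, $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$, where

$$a_1=(-1,3),\quad a_2=(3,-1),\quad b_1=(9,-2),\quad b_2=(-2,9).$$

To obtain $A\preceq_l^{\mathcal K}B$, the planner absorbs $b_i$ at $a_i$ for $i=1,2$. Then $C_R$ is generated by $(2,-1)$ and $(-1,2)$.

Neither $a_i$ lies in $K_0$, so $\mathcal T_R(0)=K_0$ and $\{0\}$ does not precede $A$ for $\mathcal T_R$. Nor does $B$, since the sum of the coordinates is nonnegative on $C_R$. Thus the decision with outcome set $A$ is strictly optimistic for $\mathcal T_R$.

Neither requirement is self-supporting at $0$ by itself. Together they are, because $a_1,a_2\in\operatorname{int}C_R$. Hence $\{0\}\preceq_l^{\mathcal K}A$ for *every* regular $\mathcal K$ meeting $R$. The reverse relation would give $-a_i\in\mathcal K(a_i)\subseteq\mathcal K(0)$ for some $i$, and so $\mathcal K(0)=Y$, which is excluded. The decision for whose benefit the cones were enlarged is therefore not even optimistic for any regular structure meeting $R$. In particular, finitely many comparisons and non-comparisons can be compatible with transitivity and yet exclude continuity.

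## 7. Conclusion

For proper closed convex cones containing a fixed solid cone in a separable normed space, we have determined exactly which comparisons are forced by monotonicity and continuity of $\varphi_{k^0}$. They are generated by finite self-supporting families and a closure in the direction $k^0$. This gives a characterization of the closed-graph limits of regular structures, an extension theorem in finite dimensions, and a finite test for the effect of absorbing finitely many outliers. We have not addressed extension from unbounded closed sets, or the best choice of the points at which outliers are absorbed.
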